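# Learning and Simulating Counterfactual Trajectories in Time Polynomial in Model Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions in path dependent structural equation models (PDSEMs) are evaluated by simulation. With hidden variables, existing general methods for fitting and simulating discrete models have cost exponential in the size of the largest district, even when the model has few parameters. We ask whether the model dimension $d$ alone governs the cost of passing from observed trajectories to counterfactual ones. We show that, under overlap, it does. Given the Möbius parameters, every identified counterfactual transition can be sampled exactly in time polynomial in $d$, which settles a problem left open by Srinivasan et al. (2020). Given only data, a simulator for all identified interventions can be learned with polynomially many trajectories and operations, with no bound on district size. On every graph, statistical query algorithms need cost polynomial in $d$.

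## 1 Introduction

Many causal questions about systems that evolve over time are answered by simulation. An analyst fits a model for each step, replaces the mechanisms being intervened on, and runs the result forward. This is how the g-formula (Robins, 1986) is commonly evaluated. It is also how Srinivasan et al. (2020) evaluate interventions in PDSEMs, where an intervention may change which states are visited and how often. In a fully observed model the procedure is cheap whenever the model is small, since each parameter is a conditional probability that can be estimated by counting and used directly as a coin.

Hidden variables break this link. Consider a stage of surgery in which $n$ sutures are placed in a row, and neighboring sutures share an unrecorded property of the tissue. The binary outcomes form a single district. For $n=60$ the model has 1830 parameters, while the joint table has $2^{60}$ cells. Srinivasan et al. (2020, Appendix D) point out that general samplers for discrete nested Markov models build this table, and leave open the problem of avoiding it.

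Their problem takes the parameters as given. An analyst has only data, which raises a question we have not found in the literature: *does a small model dimension suffice to turn a few observed trajectories into counterfactual ones, with little computation?* A sampler alone does not answer it. The usual parameters may have to be known to exponential precision, and estimated parameters need not define a distribution.

In this paper we answer both questions, for arbitrary graphs. Theorem 1 gives an exact sampler. Theorem 2, the main result, learns a simulator for all identified interventions in time polynomial in the dimension and the inverse overlap. To our knowledge these results are new even for a single time step, where earlier guarantees are polynomial only for small districts. Theorem 3 gives a lower bound that holds for each graph.

## 2 Background

We first review the models, and then previous work on computing with them.

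### 2.1 Nested Markov Models

Let $\mathcal G$ be a conditional acyclic directed mixed graph (CADMG) on $V=[n]=\{1,\dots,n\}$ given $W$. We number $V$ topologically and discard fixed vertices without children. Variables take values $\pm1$; Appendix C treats larger state spaces. We write $x$ for an assignment to $V\cup W$, and $\chi_A(x)=\prod_{v\in A}x_v$.

For $R\subseteq V$, let $\mathcal D(R)$ be the set of *districts*, or bidirected components, of the subgraph induced on $R$. A vertex is *fixable* in $R$ if, in that subgraph, its district contains none of its proper descendants. A set is *reachable* if it arises from $V$ by deleting fixable vertices one at a time. It is *intrinsic* if it is reachable and forms one district. Let $\mathcal I$ be the family of intrinsic sets, and $N=|\mathcal I|$. Call $R$ *admissible* if $\mathcal D(R)\subseteq\mathcal I$.

An intrinsic set $C$ has *tail* $T_C=\mathrm{pa}(C)$ and *head* $H_C=C\setminus T_C$. Put $K_C=C\setminus H_C$. A *kernel system* is a family of functions $q_C(x_{H_C},x_{T_C})$, $C\in\mathcal I$, such that

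$$\sum_{x_h}q_C=q_{C\setminus h}\quad(h\in H_C),\qquad\text{where } q_R=\prod_{C\in\mathcal D(R)}q_C\text{ for admissible }R. \tag{1}$$

We use the following facts (Evans and Richardson, 2019; Richardson et al., 2023). A positive density $p(x_V\mid x_W)$ is nested Markov if and only if $p=q_V$ for a positive kernel system, and $p$ determines that system. The observed margin of a hidden variable causal model is nested Markov for its latent projection. In that case $q_R$ is the law of $X_R$ when all other observed variables are set by intervention.

The *Möbius parameters* $m_C(x_{T_C})=q_C(x_{H_C}=\mathbf 1,x_{T_C})/q_{K_C}(x)$ parameterize the model. Its dimension is

$$d=\sum_{C\in\mathcal I}2^{|T_C|}.$$

We often use $n\le N\le d$ and $2^{|K_C|}\le2^{|T_C|}\le d$. Heads, unlike tails, can be much larger than $\log d$.

### 2.2 PDSEMs With Hidden Variables

A hidden variable PDSEM has an initial network and one transition network for each allowed pair of states. Each network is represented by a CADMG, whose fixed vertices are variables of the previous step. We keep the three assumptions of Srinivasan et al. (2020): hidden variables do not act across steps, transitions into the same state share state spaces, and the variable selecting the next state is observed. We take the density of each network to be positive. The *dimension* of the PDSEM is the sum of the dimensions of its networks.

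An intervention $\mathbf a$ sets some variables in each network. We call it *identified* if the remaining random vertices $R$ of every network are admissible. By Lemma 3 of Srinivasan et al. (2020), the counterfactual trajectory law $p_{\mathbf a}$ is then obtained by using $q_R$, evaluated at $\mathbf a$, at each step. Let $\tau(\mathbf a)$ be the number of steps before absorption.

### 2.3 Computation and Estimation

Möbius parameters were introduced for bidirected graphs by Drton and Richardson (2008). Probabilities are recovered from them by alternating sums with exponentially many terms. The elimination algorithm of Shpitser et al. (2011) computes the parameters of an interventional margin in time exponential in a width of the graph, and its output is again a Möbius vector. The bidirected path is a known tractable case, since one-dependent binary processes are determinantal (Borodin et al., 2010).

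Bhattacharyya et al. (2020, 2021) gave finite sample algorithms for learning interventional distributions. Their bounds are exponential in the size of the largest district. Their positivity parameter is at most $2^{-|D|}$ for each district $D$ containing a treatment. Wei (2026) constructs efficient estimators in finite-state nested Markov models, with asymptotic guarantees for a fixed graph.

Below, we count arithmetic operations and tosses of a coin with computed bias at unit cost. All constants in $O(\cdot)$ are absolute. Proofs are in Appendix B.

## 3 Exact Sampling From Möbius Parameters

The exponential sums we need can all be computed by one dynamic program. Similar recursions over connected sets are used for graph polynomials (Björklund et al., 2008).

**Lemma 1.** *Let $S\in\mathcal I$ and $O\subseteq H_S$. Given numbers $a$ and $(y_C)_{C\in\mathcal I}$, the sum*

$$\sum_{B\subseteq O}a^{|B|}\prod_{C\in\mathcal D(S\setminus B)}y_C$$

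*can be computed in $O(n^2N)$ operations.*

The usual inversion formula expresses a probability through parameters. We instead express a parameter through kernels *at one assignment $x$*. With $O=\{h\in H_S:x_h=-1\}$,

$$m_S(x_{T_S})\,q_{K_S}(x)=(-1)^{|O|}\sum_{B\subseteq O}(-1)^{|B|}q_{S\setminus B}(x). \tag{2}$$

This is a triangular system in the $N$ unknowns $q_S(x)$.

**Theorem 1.** *Given the Möbius parameters, an admissible set $R$, and values for the variables outside $R$, one can evaluate $q_R$ or draw from it exactly in $O(n^2N^2)$ operations. At most one parameter per intrinsic set is read. The graph is preprocessed once, in time $Nn^{O(1)}$.*

Applying Theorem 1 at each step samples $p_{\mathbf a}$ exactly for any identified intervention.

## 4 Learning To Simulate

### 4.1 A Simple PDSEM

Suppose one state of a surgery contains only the suture outcomes $X_1\leftrightarrow\cdots\leftrightarrow X_n$. The intrinsic sets are the intervals, and all tails are empty.

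Möbius parameters are poor targets for estimation here. The two laws $2^{-n}(1\pm\frac12\chi_V)$ are at total variation distance $1/2$, yet their parameters differ by at most $2^{-n}$. The parities $\theta_C=\mathbb E\chi_C$ behave better. Fourier inversion gives

$$p(x)=2^{-n}\sum_{U\subseteq V}\ \prod_{C\in\mathcal D(U)}\chi_C(x)\,\theta_C. \tag{3}$$

Substituting estimates in (3) can give negative values, and even detecting this is hard.

**Lemma 2.** *On the bidirected path, deciding whether a rational vector $\theta$ makes (3) positive for every $x$ is coNP-hard.*

We therefore repair the estimate by leaving the model. Replace each factor $\chi_C\theta_C$ by $\chi_C\theta_C+u_C$. The coefficient of $u_C$ is a probability distribution: $C$ and its neighbors are fair coins, and the other variables keep their true margin. Higher coefficients are nonnegative for the same reason. Adding to every estimated factor a constant larger than the estimation error thus gives a function that *dominates* $p$.

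A further obstacle appears if the surgeon can be replaced midway, depending on earlier outcomes. The parities then become interventional moments. Weighting requires propensities that may belong to other large districts, and the obvious error bounds multiply from one district to the next. We will instead correct all parameters together.

### 4.2 Arbitrary PDSEMs

Fix one network. Define the *parity parameters* of a kernel system by

$$\theta_C(x_{T_C})=\sum_{x_{H_C}}\chi_{H_C}(x)\,q_C(x).$$

**Lemma 3.** *Each $\theta\in\mathbb C^d$ is the parity vector of exactly one complex-valued kernel system $q^\theta$. Each $q_R^\theta(x)$ is a polynomial in $\theta$, whose value and gradient can be computed in $d^{O(1)}$ operations.*

Call $\theta$ *valid* if $q^\theta$ is positive. The next lemma generalizes the repair above. Put $\rho=1/(48d^5)$.

**Lemma 4.** *Let $\theta^\circ$ be valid, let $0<\eta\le\rho$, and let $\hat\theta\in\mathbb R^d$ satisfy $\|\hat\theta-\theta^\circ\|_\infty\le\eta$. From $\hat\theta$ and $\eta$ one can construct, for every admissible $R$, a positive probability kernel $r_R$ on $x_R$ such that*

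$$|q_R^\theta(x)|\le e^{24d^5\eta}\,r_R(x)$$

*for all $x$ and all $\theta\in\mathbb C^d$ with $\|\theta-\theta^\circ\|_\infty\le\eta$. The kernel can be evaluated and sampled in $d^{O(1)}$ operations.*

The positivity of Taylor coefficients behind this lemma resembles that of the independent set polynomial (Scott and Sokal, 2005). The kernel $r_R$ will serve both as the final simulator and as a reference measure during estimation.

A *record* is a draw from $\mu(x_W)p(x_V\mid x_W)$, where $\mu$ is unknown. Write $g_v(x)=p(x_v\mid x_{[v-1]},x_W)$.

**Assumption 1 (overlap $\gamma$).** For every district $D\in\mathcal D(V)$ and every $x$,

$$\mu(x_{T_D\cap W})\prod_{v\in T_D\cap V}g_v(x)\ge\gamma .$$

The product involves only parents of the district, of which there are at most $\log_2d$. If each has conditional probabilities at least $\alpha$, one may take $\gamma=d^{-\log_2(1/\alpha)}$, however large the district is. No quantitative bound is placed on childless variables.

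Under overlap, every change of parameters is visible in the observed law.

**Lemma 5.** *If $\theta^\circ$ is valid and has overlap $\gamma$, then for every $u\in\mathbb R^d$,*

$$\|u\|_\infty\le\frac{30d^4}{\gamma^2}\sum_x\mu(x_W)\,\big|u\cdot\nabla q_V^{\theta^\circ}(x)\big| .$$

Lemmas 4 and 5 make least squares fitting of the ratio $q_V^\theta/r_V$ well conditioned near the truth. The loss is the one used for density ratios by Kanamori et al. (2009). One Gauss–Newton step halves the error. Put $\kappa=2^{16}d^{11}\gamma^{-2}$ and $\eta_0=1/(32\kappa^4)$.

**Lemma 6.** *Let $\theta^\circ$ be valid with overlap $\gamma/d$, and let $\hat\theta\in\mathbb R^d$ satisfy $\|\hat\theta-\theta^\circ\|_2\le\eta\le\eta_0$. Using $O(d^2\kappa^8\eta^{-2}\log(2d/\delta))$ fresh records and $d^{O(1)}$ operations per record, one can compute $\theta^+$ such that $\|\theta^+-\theta^\circ\|_2\le\eta/2$ with probability at least $1-\delta$.*

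It remains to find a starting point. Replacing the last variables of a record by fair coins keeps its law in the model. Removing this noise gradually gives a path from the uniform law to the truth, and we can generate records from every point on it. We follow this path with Lemma 6.

For a PDSEM, each trajectory contributes to a network the record from its *first* use of that network.

**Assumption 2.** Each network is used by an observed trajectory with probability at least $\gamma$. It satisfies Assumption 1, with $\mu$ the law of its fixed variables at first use.

**Theorem 2.** *Let a hidden variable PDSEM of dimension $d$ satisfy Assumption 2. There is an algorithm that takes the graphs, $\gamma$, numbers $\varepsilon,\delta\in(0,1)$, and*

$$(d/\gamma)^{O(1)}\,\varepsilon^{-2}\log(2/\delta)$$

*independent observed trajectories. After one pass over the data, its running time obeys a bound of the same form. It returns a simulator that uses $d^{O(1)}$ operations per step. With probability at least $1-\delta$, the simulated laws $\hat p_{\mathbf a}$ satisfy*

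$$p_{\mathbf a}(\omega)\le e^{\varepsilon\ell}\,\hat p_{\mathbf a}(\omega) \tag{4}$$

*simultaneously for all identified interventions $\mathbf a$, all $\ell$, and all trajectories $\omega$ of $\ell$ steps. In particular, both $\mathrm{KL}(p_{\mathbf a}\|\hat p_{\mathbf a})$ and the total variation distance are at most $\varepsilon\,\mathbb E\tau(\mathbf a)$.*

The proof uses only the nested Markov property. With a single step, the theorem therefore learns any positive binary nested Markov model under Assumption 1, together with all of its identified interventional distributions.

## 5 A Lower Bound For Every Graph

A *statistical query* of tolerance $\zeta$ returns the mean of a chosen function of one record, with values in $[-1,1]$, up to an arbitrary error of at most $\zeta$ (Kearns, 1998). Our algorithm uses the records only through such means. Within this class of algorithms, no graph is much easier than its dimension indicates.

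**Theorem 3.** *Fix any CADMG of dimension $d$, and let $\mu$ be uniform. Suppose an algorithm makes $Q$ statistical queries of tolerance $\zeta$. Suppose also that, for every positive nested Markov density with overlap $1/(2d)$, it learns the law of a record to total variation error below $1/8$ with probability at least $2/3$. Then*

$$Q/\zeta^2\ge 8d/3-4 .$$

Together with the proof of Theorem 2, this shows that the least achievable $Q/\zeta^2$ at this overlap and accuracy is $d^{\Theta(1)}$, uniformly over graphs. The proof applies the orthogonality argument of Blum et al. (1994) to the parity directions studied by Evans (2018).

## 6 Conclusions

Under overlap, a hidden variable PDSEM with few parameters can be learned and simulated in polynomial time, whatever the size of its districts.

Theorem 1 is simple to implement. Theorem 2 is a complexity result: its exponents are large, we have not tried to optimize them, and we report no experiments. The learned simulator need not be nested Markov. We also assume overlap in every district, whereas for small districts Bhattacharyya et al. (2021) need positivity only in those containing a treatment. Removing these limitations is left for future work.

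# Appendix

## A Graph Preliminaries

**(G1)** *$\mathcal I$ is the smallest family that contains $\mathcal D(V)$ and, along with $C$, contains $\mathcal D(C\setminus h)$ for each $h\in H_C$.*

Each district of a reachable set is intrinsic, because the largest vertex of any other district is always fixable. Head vertices are fixable too, so $\mathcal I$ has the stated closure property. Conversely, a fixable vertex lies in the head of its district. By induction, any family with the closure property contains the districts of every reachable set.

In particular, $\mathcal I$ and all the sets $\mathcal D(C\setminus h)$ can be listed in time $Nn^{O(1)}$.

**(G2)** *If $C\subsetneq C'$ are intrinsic, some vertex of $H_{C'}$ lies outside $C$.*

Take the first vertex of $C'$ deleted on the way from $V$ to $C$. At that moment all of $C'$ lies in its district, so it has no child in $C'$.

**(G3)** *Let $R$ be admissible, and let $B\subseteq R$ consist of vertices with no child in $R$. Then $R\setminus B$ is admissible, and $\sum_{x_B}q_R=q_{R\setminus B}$ in any kernel system.*

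Each such variable occurs only in the kernel of its own district, so (G1) and (1) apply.

Deleting largest vertices in turn shows that $q_{R\cap[k]}$ is a margin of $q_R$. It depends only on $x_W$ and $x_{[k]}$. In a positive system, $q_R$ is therefore a probability kernel, and $q_R\le1$.

For $U\subseteq H_C$ write $M(C,U)=\sum_{x_U}\chi_Uq_C$. With $R$ and $B$ as in (G3), Fourier inversion in $x_B$ gives

$$q_R=2^{-|B|}\sum_{U\subseteq B}\ \prod_{C\in\mathcal D((R\setminus B)\cup U)}\chi_{C\cap B}\,M(C,C\cap B). \tag{5}$$

## B Proofs

### Proof of Lemma 1

For intrinsic $C\subseteq S$, let $z(C,k)$ be the stated sum with $(S,O)$ replaced by $(C,O\cap C\cap[k])$. Note that $O\cap C\subseteq H_C$. We have $z(C,0)=y_C$, and $z(C,k)=z(C,k-1)$ if $k\notin O\cap C$. Otherwise, splitting on whether $k\in B$ gives

$$z(C,k)=z(C,k-1)+a\prod_{C'\in\mathcal D(C\setminus k)}z(C',k-1).$$

All sets here are intrinsic by (G1). There are $O(nN)$ entries, each costing $O(n)$ operations. The answer is $z(S,n)$. $\square$

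### Proof of Theorem 1

For $h\in O$, evaluating a function at $x_h=1$ is the same as summing over $x_h$ and subtracting its value at $x_h=-1$. Apply this to $q_S$ for every $h\in O$ and use (G3). This gives (2).

In (2), the term $B=\emptyset$ is $q_S(x)$. The sum of the other terms is given by Lemma 1 with $a=-1$, $y_S=0$, and $y_C=q_C(x)$ for $C\subsetneq S$. So we can solve for all $q_S(x)$, in order of size, with $O(n^2N^2)$ operations.

To sample, visit $v\in R$ in increasing order. For both values of $x_v$, compute $q_S(x)$ for all intrinsic $S\subseteq R$ with $\max S=v$. These depend on no later variable. Since $v\notin T_S$, both computations read the same parameter. Then draw $x_v$ with probability $q_{R\cap[v]}/q_{R\cap[v-1]}$. The product of these ratios is $q_R$. $\square$

### Proof of Lemma 2

For a rational $k\times k$ matrix $w$, deciding whether $\max_{s,t\in\{\pm1\}^k}s^\top wt\ge1$ is NP-hard (Rohn, 2000).

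Take $n=2k$. Set $\theta_{\{i,\dots,k+j\}}=w_{ij}$ for $i,j\in[k]$, and set all other parameters to zero. Any two of these intervals intersect, so (3) equals $2^{-n}(1+s^\top wt)$, where $s_i=x_i\cdots x_k$ and $t_j=x_{k+1}\cdots x_{k+j}$. As $x$ varies, $(s,t)$ takes every value in $\{\pm1\}^{2k}$. By the symmetry $s\mapsto-s$, (3) is everywhere positive exactly when the maximum is below 1. $\square$

### Proof of Lemma 3

We construct $q_C$ by induction on $|C|$. It is determined by its Fourier sums $\sum_{x_{H_C}}\chi_Uq_C$, for $U\subseteq H_C$. For $U=H_C$ the sum must be $\theta_C$. For any other $U$, (G3) forces the value $\sum_{x_U}\chi_Uq_{K_C\cup U}$, which is already defined and depends only on $x_{T_C}$. With these choices, the two sides of (1) have the same Fourier sums over $x_{H_C\setminus h}$, by (G3) for smaller sets. This proves existence and uniqueness.

We have $M(C,\emptyset)=q_C$ and $M(C,H_C)=\theta_C$. For $h\in H_C\setminus U$, inversion in $x_h$ gives

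$$M(C,U)=\tfrac12x_h\,M(C,U\cup h)+\tfrac12\prod_{C'\in\mathcal D(C\setminus h)}M(C',U\cap C'). \tag{6}$$

By induction, for fixed $x$, *$M(C,U)$ is a convex combination of signed monomials in $\theta$ of degree at most $|C|$.*

To compute $q_C$, apply (6) with the smallest possible $h$, storing all results. Let $D\in\mathcal D(V)$ contain $C$. In every pair $(C',U)$ that arises, $U\cap H_D$ is an initial segment of $C'\cap H_D$, because $C'\cap H_D\subseteq H_{C'}$. There are at most $2^{|K_D|}\le d$ possibilities for $U\cap K_D$. Hence at most $N(n+1)d$ pairs arise. Differentiating this computation gives the gradient. $\square$

### Proof of Lemma 4

Write $q=q^{\theta^\circ}$ and $\beta=2n\eta$. Throughout, $\theta$ is complex with $\|\theta-\theta^\circ\|_\infty\le\eta$. Since $|\theta_C^\circ|\le q_{K_C}\le1$, the statement after (6) gives

$$|M^\theta(C,U)-M^{\theta^\circ}(C,U)|\le(1+\eta)^n-1\le\beta. \tag{7}$$

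Fix $S\in\mathcal I$, and write $H,T,K$ for $H_S,T_S,K_S$. Define

$$Z(y)=2^{-|H|}\sum_{U\subseteq H}\ \prod_{C\in\mathcal D(K\cup U)}y_C,\qquad y_C^\theta=\chi_{C\cap H}\,M^\theta(C,C\cap H).$$

By (5), $q_S^\theta=Z(y^\theta)$.

*Step 1: the Taylor coefficients are nonnegative.* Expand

$$Z(y^{\theta^\circ}+u)=q_S+\sum_{\emptyset\ne\mathcal F\subseteq\mathcal I}c_{\mathcal F}(x)\prod_{C\in\mathcal F}u_C .$$

The coefficient $c_{\mathcal F}$ vanishes unless $\mathcal F\subseteq\mathcal D(K\cup U)$ for some $U$. In that case let $F=\bigcup\mathcal F$, and let $\partial F$ be the set of bidirected neighbors of $F$ in $S\setminus F$. Then $\partial F\subseteq H$. The set $R_F=S\setminus(F\cup\partial F)$ is a union of districts of $S\setminus\partial F$, so it is admissible.

The sets $U$ that contribute are exactly $(H\cap F)\cup U'$ with $U'\subseteq H\cap R_F$. Their districts outside $\mathcal F$ are those of $(K\cap R_F)\cup U'$. Applying (5) to $R_F$ gives

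$$c_{\mathcal F}=2^{-|H\setminus R_F|}\,q_{R_F}\ge0,\qquad\sum_{x_H}c_{\mathcal F}=q_{K\cap R_F}\le1 .$$

Put $\Phi(s)=\sum_{\mathcal F\ne\emptyset}c_{\mathcal F}\,s^{|\mathcal F|}$. By (7),

$$|q_S^\theta-q_S|\le\Phi(\beta). \tag{8}$$

Also, $\sum_{x_H}\Phi(s)\le(1+s)^N-1\le2Ns$ whenever $0\le s\le1/N$.

*Step 2: a computable bound on the error.* Let $\hat y=y^{\hat\theta}$, and put $\psi(x)=Z(\hat y+4\beta\mathbf 1)-Z(\hat y)$. By (7), the entries of $\hat y+4\beta\mathbf 1-y^{\theta^\circ}$ lie in $[3\beta,5\beta]$. Therefore

$$2\Phi(\beta)\le\Phi(3\beta)-\Phi(\beta)\le\psi\le\Phi(5\beta)+\Phi(\beta).$$

Since $5\beta\le1/N$, we get $\sum_{x_H}\psi\le12N\beta\le24d^2\eta$.

*Step 3: the kernel.* Define

$$\sigma(x_H)=\sum_{x_T}\psi(x_H,x_T),\qquad\lambda=\sum_{x_S}\sigma,\qquad r_S=\frac{q_S^{\hat\theta}+\sigma}{1+\lambda}.$$

Then $\lambda\le2^{|K|+|T|}\cdot24d^2\eta\le24d^4\eta$. Since $\sigma\ge\psi\ge2\Phi(\beta)$, two applications of (8) give

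$$(1+\lambda)\,r_S\ge q_S+\Phi(\beta)\ge|q_S^\theta| .$$

In particular $r_S>0$. Put $r_R=\prod_{S\in\mathcal D(R)}r_S$. There are at most $d$ factors, so the stated inequality follows.

*Step 4: sampling.* The sum of $r_S$ over $x_{S\setminus[k]}$ is

$$\frac{1}{1+\lambda}\Big(q^{\hat\theta}_{S\cap[k]}+\sum_{x_{S\setminus[k]}}\sigma\Big).$$

It is positive, depends only on $x_W$ and $x_{[k]}$, and equals 1 for $k=0$. Ratios of consecutive sums are thus conditional laws for each $x_v$, $v\in S$, given earlier variables. So $r_R$ is a probability kernel, and it can be sampled in vertex order.

It remains to compute these sums. Lemma 3 handles the first term. For the second, enumerate the at most $d$ values of $x_T$. Given $x_T$, the factors in each monomial of $Z$ depend on disjoint sets of head variables. Averaging $Z$ over some head variables therefore amounts to averaging each argument, after which Lemma 1 applies with $a=1$. $\square$

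### Proof of Lemma 5

A dot denotes the derivative along $\theta^\circ+su$ at $s=0$. For small $s$ the system is positive, so the identities below may be differentiated. Put $L=\sum_x\mu|\dot q_V|$. Fix $D\in\mathcal D(V)$, and write $H,T,K$ for $H_D,T_D,K_D$.

*Step 1: from $q_V$ to $q_D$.* Each $q_{[v]}$ is a margin of $q_V$, so $\mathbb E|\dot q_{[v]}/q_{[v]}|\le L$ under the law of a record. Since $g_v=q_{[v]}/q_{[v-1]}$, it follows that $\mathbb E|\dot g_v/g_v|\le2L$.

For $v\in D$ the other districts cancel in this ratio, so $q_D=\prod_{v\in D}g_v$. Let $J=(T\cap V)\setminus D$. Then

$$q_D=\sum_{x_{(V\cup W)\setminus(D\cup T)}}\frac{\mu(x_W)\,q_V}{\mu(x_{T\cap W})\prod_{v\in J}g_v}.$$

Indeed, $q_D$ factors out of the sum, and the remaining conditional laws sum to 1 in reverse order. The denominator is at least $\gamma$. Differentiating gives

$$\sum_{x_{D\cup T}}|\dot q_D|\le\frac{(1+2|J|)L}{\gamma}\le\frac{2dL}{\gamma}=:L' .$$

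We also have $q_K=\sum_{x_H}\prod_{v\in D}g_v\ge\gamma\sum_{x_H}\prod_{h\in H}g_h=\gamma$.

*Step 2: from $q_D$ to an intrinsic set.* We track relative errors through the identification steps, as Bhattacharyya et al. (2021) do. Here only $|K|\le\log_2d$ steps will be needed.

Let $C\subseteq D$ be intrinsic, and put $U=C\cap H$. For admissible $R$ with $C\subseteq R\subseteq K\cup U$, define

$$P_R=\sum_{x_U}q_R=q_{R\setminus U},\qquad F_R=\sum_{x_U}(2+\chi_U)\,q_R .$$

Then $0<P_R\le F_R\le3P_R\le3$. Let $\Lambda_R$ be the maximum of $|\dot P_R/P_R|$ and $|\dot F_R/F_R|$ over all $x$. By Step 1, $\Lambda_{K\cup U}\le3L'/\gamma$.

If $R\ne C$, we find $v\in R\setminus C$ such that $R\setminus v$ is admissible and $\Lambda_{R\setminus v}\le3\Lambda_R$. We use the fact that summing positive functions preserves a bound on logarithmic derivatives.

- Suppose $R$ is one district. By (G2), choose $v\in H_R\setminus C$. Then $P_{R\setminus v}$ and $F_{R\setminus v}$ are obtained by summing over $x_v$.
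- Otherwise, choose a district $C'$ of $R$ disjoint from $C$, and let $v=\max C'$. The ratio $g=q_{C'}/q_{C'\setminus v}$ does not involve $x_U$, so $P_{R\setminus v}=P_R/g$ and $F_{R\setminus v}=F_R/g$. Moreover $g=q_{(R\setminus U)\cap[v]}/q_{(R\setminus U)\cap[v-1]}$ is a ratio of two margins of $P_R$. Hence $|\dot g/g|\le2\Lambda_R$.

After at most $|K|$ steps we reach $C$. Since $3^{|K|}\le d^2$, this gives $\Lambda_C\le3d^2L'/\gamma$.

Now $M(C,U)=F_C-2P_C$, so $|\dot M(C,U)|\le5\Lambda_C$. Finally, $\theta_C$ is a signed sum of $M(C,U)$ over $x_{H_C\setminus U}$. This sum has at most $d$ terms, because $H_C\setminus U\subseteq K$. Thus

$$|u_C(x_{T_C})|\le15d^3L'/\gamma=30d^4L/\gamma^2.\qquad\square$$

### Proof of Lemma 6

Apply Lemma 4 to $\hat\theta$ with radius $\rho$, and put $r=r_V$ and $f_\theta=q_V^\theta/r$. For each $x$, this polynomial has modulus at most $e^{1/2}<2$ on the complex polydisc of radius $\rho$ about $\theta^\circ$.

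By Cauchy's estimates, on the polydisc of radius $\rho/2$ its first and second partial derivatives have modulus at most $4/\rho$ and $16/\rho^2$. So along the segment from $\hat\theta$ to $\theta^\circ$, its gradient has Euclidean norm at most $\kappa$, and its Hessian has operator norm at most $\kappa$.

Let $\mathbb E$ denote expectation over a record, and $\mathbb E_r$ expectation under $\mu r$. Put $\phi=\nabla f_{\hat\theta}$, $\Delta=\theta^\circ-\hat\theta$, and

$$\Gamma=\mathbb E_r[\phi\phi^\top],\qquad b=\mathbb E[\phi]-\mathbb E_r[\phi f_{\hat\theta}]=\mathbb E_r[\phi\,(f_{\theta^\circ}-f_{\hat\theta})].$$

Taylor's theorem gives $\|b-\Gamma\Delta\|_2\le\kappa^2\eta^2/2$.

For a unit vector $u$, Lemma 5 with overlap $\gamma/d$ gives $\mathbb E_r|u\cdot\nabla f_{\theta^\circ}|\ge1/\kappa$. Hence

$$(u^\top\Gamma u)^{1/2}\ge\mathbb E_r|u\cdot\phi|\ge\frac1\kappa-\kappa\eta\ge\frac1{2\kappa}.$$

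Each record also yields a draw from $\mu r$: keep its $x_W$ and sample $x_V$ from $r$. So every entry of $\Gamma$ and $b$ is the mean of a computable random variable bounded by $\kappa^2$.

Let $\xi=\eta/(128\kappa^2)$. By Hoeffding's inequality, the stated number of records estimates all entries to within $\xi/d$, with probability at least $1-\delta$. On this event the estimates satisfy $\|\hat\Gamma-\Gamma\|\le\xi$, $\|\hat b-b\|_2\le\xi$, and $\|\hat\Gamma^{-1}\|\le8\kappa^2$. Therefore

$$\|\hat\Gamma^{-1}\hat b-\Delta\|_2\le8\kappa^2\Big(\xi+\frac{\kappa^2\eta^2}{2}+\xi\eta\Big)\le\frac\eta8+4\kappa^4\eta^2\le\frac\eta4 .$$

Let $\theta^+$ be $\hat\theta+\hat\Gamma^{-1}\hat b$, rounded with Euclidean error at most $\eta/4$. The rounding keeps the bit length of successive iterates from growing. $\square$

### Proof of Theorem 2

First consider one network, with true system $q$ and parity vector $\theta^*$.

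*Step 1: the path.* For $0\le k\le n$, put $q_R^{(k)}=2^{-|R\setminus[k]|}q_{R\cap[k]}$. These functions factor over districts and satisfy (1), by (G3). For $t=k-1+s$ with $k\in[n]$ and $s\in[0,1]$, put

$$q_R^t=s\,q_R^{(k)}+(1-s)\,q_R^{(k-1)} .$$

The two terms differ only in the factor of the district containing $k$. So $q^t$ also factors over districts, and it is a positive kernel system.

Since $\max C\in H_C$, its parity parameter $\theta_C(t)$ is $\theta_C^*$, $s\theta_C^*$ or $0$, according as $\max C$ is less than, equal to or greater than $k$. Thus $\theta(0)=0$, $\theta(n)=\theta^*$, and $\|\theta(t)-\theta(t')\|_2\le d\,|t-t'|$.

To obtain a record from $q_V^t$, take a true record and replace $x_{k+1},\dots,x_n$ by fair coins. With probability $1-s$, replace $x_k$ as well. The resulting conditional probabilities are at least $g_v/2$. The overlap is therefore at least $\min_D\gamma2^{-|T_D|}\ge\gamma/d$.

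*Step 2: following the path.* Start from $\hat\theta=0$ at $t=0$. Advance $t$ in steps of at most $\eta_0/(2d)$, applying Lemma 6 with $\eta=\eta_0$ and fresh records after each step. Advancing raises the error from at most $\eta_0/2$ to at most $\eta_0$, and Lemma 6 restores it. There are $O(d^2/\eta_0)$ rounds, which share failure probability $\delta/2$.

At $t=n$, apply Lemma 6 repeatedly, halving the error bound until it is at most $\eta_1=\min\{\eta_0,\varepsilon/(24d^5)\}$. Give the $j$th round from the end failure probability $2^{-j-1}\delta$. The sample sizes then sum to $(d/\gamma)^{O(1)}\varepsilon^{-2}\log(2/\delta)$.

Lemma 4 with radius $\eta_1$ now gives kernels satisfying $q_R\le e^\varepsilon r_R$ for every admissible $R$ and every $x$.

*Step 3: trajectories.* By the Markov property at the time of first use, the records that different trajectories contribute to a network are independent draws from $\mu p$. By Assumption 2 and a Chernoff bound, $O(\gamma^{-1}(m+\log(2d/\delta)))$ trajectories supply $m$ records for every network, with probability at least $1-\delta/2$. There are at most $d$ networks. Run Step 2 on each, with failure probability $\delta/(2d)$.

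The simulator uses $r_R$ wherever $p_{\mathbf a}$ uses $q_R$. Multiplying over steps gives (4).

If $\mathbb E\tau(\mathbf a)<\infty$, then $p_{\mathbf a}$ is supported on finite trajectories. Taking logarithms in (4) and averaging bounds the divergence. The total variation distance is

$$\sum_\omega\big(p_{\mathbf a}(\omega)-\hat p_{\mathbf a}(\omega)\big)_+\le\mathbb E\big[1-e^{-\varepsilon\tau(\mathbf a)}\big]\le\varepsilon\,\mathbb E\tau(\mathbf a).\qquad\square$$

### Proof of Theorem 3

There are $d$ pairs $(C,A)$ with $C\in\mathcal I$ and $H_C\subseteq A\subseteq H_C\cup T_C$. For each pair put

$$q_R=2^{-|R|}\big(1+\tfrac12\chi_A\,\mathbb 1[C\subseteq R]\big).$$

This factors over districts because $C$ is connected, and $q_S$ depends only on $S$ and its parents.

To check (1), let $S\in\mathcal I$ and $h\in H_S$. The case $C\not\subseteq S$ is immediate, so suppose $C\subseteq S$. If $h\in C$, then $h\in H_C\subseteq A$, and summing over $x_h$ removes the second term. If $h\notin C$, then $h\notin A$ because $h$ has no child in $S$, and the term remains. So $q$ is a positive kernel system.

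All conditional probabilities $g_v$ equal $1/2$, except that $g_{\max C}\ge1/4$. The overlap is thus at least $1/(2d)$.

The $d$ sets $A$ are distinct. Indeed, $A$ determines $q_V$, which determines the system, and $C$ is the smallest intrinsic set with a nonuniform kernel. The corresponding laws of a record are at pairwise total variation distance $1/4$.

Fix the coins of the algorithm, and answer each query $f$ by its mean under the uniform law. This answer is permitted for the law indexed by $A$ unless the Fourier coefficient satisfies $|\hat f(A)|>2\zeta$. By Parseval's identity, each query excludes at most $1/(4\zeta^2)$ sets. Among the sets never excluded, the output is accurate for at most one. Averaging over $A$ and the coins gives

$$\frac23\le\frac1d\Big(\frac{Q}{4\zeta^2}+1\Big).\qquad\square$$

## C Larger State Spaces

Theorem 2 extends to hidden variable PDSEMs with finite observed state spaces, including states with more than two successors. Discard constant variables. If $v$ has $k_v\ge2$ values, the dimension of a network is $d=\sum_C\prod_{h\in H_C}(k_h-1)\prod_{v\in T_C}k_v$.

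Encode $v$ with $b_v=\lceil\log_2k_v\rceil$ bits. Partition the codewords so that each value has one or two, and record one of them uniformly at random. Treat the choice of codeword as hidden, and let the children of $v$ read the bits. In the new latent projection, the bits of $v$ are joined by bidirected edges and each inherits all edges of $v$. We number them consecutively. Fixed vertices are encoded in the same way, without bidirected edges.

By (G1), each new intrinsic set comes from an old one $C$, by taking all bits of $K_C$ and a nonempty set of bits for each $h\in H_C$. Since $2^{b_v}-1\le(k_v-1)^2$ and $2^{b_v}\le k_v^2$, the new dimension is at most $d^2$. Encoding loses a factor of at most 2 for each tail variable, so the new overlap is at least $\gamma/d$.

Admissible sets remain admissible, and their interventional laws decode to the original ones. Summing the bound $q_R\le e^\varepsilon r_R$ over codewords shows that the decoded simulator satisfies (4).
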